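# Energy in place of geometry: isoperimetric inequalities for the eigenvalues governing GMRES in planar convection-diffusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a convection-diffusion problem is preconditioned by its diffusion part, GMRES is governed by the singular values $\rho_j$ of the preconditioned convection operator. We ask which domain and which wind make these values largest. We work on arbitrary open sets in the plane, with incompressible winds that have a single-valued stream function and finite kinetic energy $W^2$. For every integer $p\ge3$, we prove that $\sum\rho_j^p$ is maximized, among all domains and all such winds of given energy, by a round vortex in the whole plane. We also prove the sharp Wente inequality for the second pair of eigenvalues, and the bound $\rho_1+\dots+\rho_k\le W\sqrt{k/\pi}$, whose constant is within a factor $\sqrt2$ of the best one for each individual domain and wind. For unit diffusion, the relative GMRES residuals in the energy norm are consequently at most $(1+\pi k/W^2)^{-k/2}$, on every bounded domain and for every conforming discretization. An example shows that the stream function assumption cannot be dropped.

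## 1 Introduction

Isoperimetric inequalities bound eigenvalues over all shapes at once and identify the worst shape. It is natural to look for such inequalities when the eigenvalues determine the cost of a computation, since they then give guarantees that no perturbation of the domain can spoil.

This situation arises for the equation $-\Delta u+\mathbf w\cdot\nabla u=g$ with Dirichlet conditions and $\operatorname{div}\mathbf w=0$. Preconditioning by the Laplacian produces an operator $I+K$ with $K$ compact and skew-adjoint. Krylov methods then converge superlinearly, at a rate controlled by the singular values $\rho_1=\rho_2\ge\rho_3=\rho_4\ge\dots$ of $K$, see [2, 15, 21]. Francesconi, Karátson, Lados and Rowlett [7] use the estimate $\rho_j\le\|\mathbf w\|_\infty\lambda_j(\Omega)^{-1/2}$, where $\lambda_j(\Omega)$ are the Dirichlet eigenvalues. They prove that the resulting GMRES bound varies continuously under suitably restricted deformations of $\Omega$, and they show on perforated domains that some restriction is needed.

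Here we study the corresponding global question: how unfavourable can the geometry and the wind be, taken together? In the plane the appropriate size of the wind is $W=\|\mathbf w\|_{L^2(\Omega)}$, because both $W$ and the $\rho_j$ are conformally invariant. Our only structural assumption is that $\mathbf w$ has a single-valued stream function. Under this assumption we obtain the following.

- **The domain drops out of the extremal problem.** Any flow in any open set can be imitated in any other open set, with arbitrarily small loss (Theorem 3.1).
- **Round vortices are extremal.** For integer $p\ge3$, the sum $\sum_j\rho_j^p$, which measures compactness in [7], cannot decrease if the streamlines are made into concentric circles while the energy between any two levels is kept (Theorem 4.2). Its maximum at fixed energy is attained by a round vortex (Corollary 4.5).
- **The second pair of eigenvalues obeys the sharp bound** $\rho_3^2=\rho_4^2\le 3W^2/(64\pi)$ (Theorem 4.6).
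- **All partial sums satisfy** $\rho_1+\dots+\rho_k\le W\sqrt{k/\pi}$. For no domain and no nonzero wind can the constant be lowered by more than a factor $\sqrt2$ (Theorem 4.1).

The last result yields GMRES estimates that contain no geometric quantity (Section 5).

Let us describe what was known. The sharp bound $\rho_1^2\le3W^2/(32\pi)$ is a form of Wente's inequality [20], see Ge [10]. In the whole plane the $\rho_j$ are, up to a factor, the singular values of the commutator of the stream function with the Beurling transform. The order $\rho_j=O(Wj^{-1/2})$, with an unspecified constant, therefore follows there from the commutator theory of [18, 5]; see [9] for asymptotics and [8] for a version with orthonormal functions. We know of no earlier sharp bound beyond the first pair, and of no symmetrization theorem for the power sums. Theorem 4.2 is an analogue of Luttinger's inequality for the heat trace [14], and Theorem 4.6 is an analogue of Nadirashvili's inequality for the second eigenvalue on the sphere [16], although the proofs are different. The Faber–Krahn inequality with drift of [11] concerns another spectrum, that of $-\Delta+\mathbf w\cdot\nabla$ itself.

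We do not determine the sharp constants for the individual eigenvalues beyond the second pair. A conjecture for them is stated at the end.

Section 2 introduces the iteration and the eigenvalues. Section 3 removes the domain from the problem. Section 4 proves the inequalities and gives an example outside their scope. Section 5 returns to GMRES.

## 2 Planar convection-diffusion problems: describing GMRES by convection eigenvalues

### 2.1 The problem and its discretization

On a bounded open set $\Omega\subset\mathbb R^2$ consider
$$-\operatorname{div}(G\nabla u)+\mathbf w\cdot\nabla u=g,\qquad u|_{\partial\Omega}=0,$$
under the following assumptions:

(i) $G$ is bounded, measurable and symmetric, and $G\ge\mu I$ for some $\mu>0$;

(ii) $\mathbf w=(-\psi_y,\psi_x)$ for a real function $\psi\in H^1_{\rm loc}(\Omega)$, and $W:=\|\nabla\psi\|_{L^2(\Omega)}<\infty$.

A function $\psi$ as in (ii), on any open set, will be called a *flow*, and $W^2$ its *energy*. A divergence-free $L^2$ field satisfies (ii) if $\Omega$ is simply connected, or if the field is divergence-free on a box containing $\Omega$. No condition is imposed on $\mathbf w$ at the boundary.

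Let $V_h$ be any closed subspace of $H^1_0(\Omega)$, for example a finite element space or $H_0^1(\Omega)$ itself. We give it the norm $\|u\|_S^2=\int G\nabla u\cdot\nabla u$. The preconditioned operator is $I+K_h$, where
$$\langle K_hu,v\rangle_S=\int_\Omega(\mathbf w\cdot\nabla u)\,v\qquad(u,v\in V_h).$$
For unbounded $\mathbf w$ the right side is defined by continuous extension from $C_c^\infty(\Omega)$, which Theorem 4.1 justifies. The operator $K_h$ is skew-adjoint. In exact arithmetic, the GMRES residuals satisfy
$$\|r_k\|_S=\min\{\|p(I+K_h)r_0\|_S:\ \deg p\le k,\ p(0)=1\}.$$

### 2.2 The convection eigenvalues

Let $\psi$ be a flow in a nonempty open set $\Omega$, bounded or not. For $f=u+iv\in C_c^\infty(\Omega;\mathbb C)$ define the Hermitian form
$$e_\psi[f]:=2\int(\mathbf w\cdot\nabla u)v=2\int\psi\,du\wedge dv=-\int\mathbf w\cdot\operatorname{Im}(\bar f\,\nabla f).$$
The *convection eigenvalues* are
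$$\tau_m(\psi,\Omega):=\sup_{\substack{V\subset C_c^\infty(\Omega;\mathbb C)\\ \dim V=m}}\ \min_{f\in V\setminus\{0\}}\frac{e_\psi[f]}{\|\nabla f\|^2},\qquad \rho_{2m-1}=\rho_{2m}:=\tau_m, \tag{2.1}$$
where $\|\cdot\|$ denotes the $L^2$ norm. Theorem 4.1 will show that $\tau_m$ is finite and tends to zero. Since $e_\psi[\bar f]=-e_\psi[f]$, the form is then compact. For $G=I$ and $V_h=H^1_0(\Omega)$, the nonzero eigenvalues of $K_h$ are thus the nonzero numbers $\pm i\tau_m$, and its singular values are the $\rho_j$. In general, the max-min principle shows that the singular values of $K_h$, padded with zeros, satisfy
$$\rho_j^h\le\rho_j/\mu. \tag{2.2}$$

Three properties follow directly from (2.1). The $\tau_m$ do not decrease when the domain is enlarged. They are invariant under conformal maps. They are lower semicontinuous under $L^1_{\rm loc}$ convergence of $\psi$.

For a constant wind and $\tau>0$, the substitution $\tilde f=e^{i\mathbf w\cdot x/2\tau}f$ gives
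$$\|\nabla f\|^2-\tau^{-1}e_\psi[f]=\|\nabla\tilde f\|^2-\frac{|\mathbf w|^2}{4\tau^2}\|\tilde f\|^2 .$$
Comparing the numbers of negative directions, we recover the classical formula
$$\tau_m=|\mathbf w|\big/\big(2\sqrt{\lambda_m(\Omega)}\big). \tag{2.3}$$

### 2.3 Two residual estimates

Both estimates below are known. The first is the bound of Moret's type [15] used in [7], and the second is the usual Chebyshev bound with outliers.

**Lemma 2.1.** *For all $k,q\ge1$ and every positive $a\ge\rho^h_{2q+1}$,*
$$\frac{\|r_k\|_S}{\|r_0\|_S}\le\prod_{j=1}^k\frac{\rho^h_j}{\sqrt{1+(\rho^h_j)^2}},\qquad 
\frac{\|r_{6q}\|_S}{\|r_0\|_S}\le\frac1{\cosh\big(4q\operatorname{arsinh}(1/a)\big)} .$$

*Proof.* Put $A=I+K_h$ and $v_j=K_h^{j-1}r_0$. If $v_1,\dots,v_k$ are dependent, then $r_k=0$. Otherwise, since $Av_j=v_j+v_{j+1}$,
$$\|r_k\|_S=\frac{\operatorname{vol}(r_0,Av_1,\dots,Av_k)}{\operatorname{vol}(Av_1,\dots,Av_k)}=\frac{\operatorname{vol}(v_1,\dots,v_{k+1})}{\operatorname{vol}(Av_1,\dots,Av_k)}\le\|r_0\|_S\frac{\operatorname{vol}(K_hv_1,\dots,K_hv_k)}{\operatorname{vol}(Av_1,\dots,Av_k)}.$$
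As $A^*A=I+K_h^*K_h$, the last quotient equals $\prod\theta_j(1+\theta_j^2)^{-1/2}$, where $\theta_j\le\rho_j^h$ are the singular values of $K_h$ restricted to the span of $v_1,\dots,v_k$.

For the second estimate, write the eigenvalues of $A$ as $1+ix$ and take
$$p(1+ix)=\frac{T_{4q}(x/a)}{T_{4q}(i/a)}\prod_{m=1}^q\frac{(\rho^h_{2m})^2-x^2}{(\rho^h_{2m})^2+1},$$
where $T_{4q}$ is the Chebyshev polynomial. The product vanishes on the $q$ largest pairs of eigenvalues and lies in $[0,1]$ on the rest of the spectrum. ∎

## 3 Removing the geometry: transplanted flows and their streamlines

### 3.1 Transplanting a flow to another domain

The gradient of a Sobolev function vanishes almost everywhere on the preimage of a null set. Hence every flow has an *energy profile* $\ell=\ell_\psi\in L^1(\mathbb R)$, defined by
$$\int_\Omega\chi(\psi)|\nabla\psi|^2=\int_{\mathbb R}\chi(t)\ell(t)\,dt\qquad\text{for bounded Borel }\chi .$$
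In particular $\int\ell=W^2$.

**Theorem 3.1.** *Let $\Omega,\tilde\Omega\subset\mathbb R^2$ be nonempty open sets, and let $\psi$ be a flow in $\Omega$ with $|\psi|\le b$. There are flows $\psi_k\in C_c^\infty(\tilde\Omega)$ with $|\psi_k|\le b$ such that $\ell_{\psi_k}dt\to\ell_\psi dt$ weakly on $[-b,b]$ and*
$$\liminf_{k\to\infty}\tau_m(\psi_k,\tilde\Omega)\ge\tau_m(\psi,\Omega)\qquad\text{for every }m .$$

*Proof.* Weak convergence of finite positive measures on $[-b,b]$ is metrizable. By a diagonal argument, it is enough to fix a finite-dimensional space $V\subset C_c^\infty(\Omega;\mathbb C)$ and to reproduce in $\tilde\Omega$, with arbitrarily small errors, the profile of $\psi$ and the form $e_\psi$ on an isometric copy of $V$.

Choose an open set $\Omega'\Subset\Omega$ that contains the supports of the functions in $V$ and carries almost all of the energy. By cutting off and mollifying, choose $\phi\in C_c^\infty(\mathbb R^2)$ with $|\phi|\le b$ that is as close to $\psi$ in $H^1(\Omega')$ as we wish. The energy of $\phi$ outside $\Omega'$ may be large. We remove it by changing the conformal structure there.

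Let $D$ be a disk containing $\Omega'$ and the support of $\phi$. For $\delta>0$, let $\gamma$ be the metric that equals $d\phi^2+\delta^2|dx|^2$ on $D\setminus\Omega'$ and is Euclidean elsewhere. By the measurable Riemann mapping theorem [1], there is a quasiconformal homeomorphism $\Phi$ of the plane that is conformal from $\gamma$ to the Euclidean metric. In particular, $\Phi$ is holomorphic in $\Omega'$.

The function $\tilde\phi=\phi\circ\Phi^{-1}$ is continuous, compactly supported and in $H^1$. Since $|d\phi|_\gamma\le1$ on $D\setminus\Omega'$,
$$\int_{\mathbb R^2\setminus\Phi(\Omega')}|\nabla\tilde\phi|^2=\int_{D\setminus\Omega'}|d\phi|^2_\gamma\,dA_\gamma\le\int_D\delta\sqrt{\delta^2+|\nabla\phi|^2}\,dx\longrightarrow0\qquad(\delta\to0).$$
On $\Phi(\Omega')$, the profile of $\tilde\phi$ is that of $\phi|_{\Omega'}$. Moreover, $f\mapsto f\circ\Phi^{-1}$ preserves the Dirichlet norm on $V$ and carries $e_\phi$ to $e_{\tilde\phi}$. It remains to mollify $\tilde\phi$ and to move all supports into $\tilde\Omega$ by a translation and a dilation. ∎

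**Remark 3.2.** Truncating an unbounded flow at the levels $\pm b$ replaces $\ell$ by $\ell\,1_{[-b,b]}$, and the truncations converge in $L^1_{\rm loc}$. By lower semicontinuity, each upper bound in Section 4 therefore follows for all flows once it is known for bounded ones.

### 3.2 An inequality along streamlines

Let $\psi\in C_c^\infty(\mathbb R^2)$ be nonzero, and put $I_\psi=(\min\psi,\max\psi)$ and $U_t=\{\psi>t\}$. Almost every $t\in I_\psi$ is a regular value. For such $t$, the set $\Gamma_t=\partial U_t$ is a finite union of smooth closed curves. We give it the boundary orientation and parametrize it by $d\theta=|\nabla\psi|\,d\mathcal H^1$. By the coarea formula its total $\theta$-length is $\ell(t)$. For $f=u+iv$ smooth near $\Gamma_t$, set
$$a_t[f]=\operatorname{Im}\int_{\Gamma_t}\bar f\,df,\qquad b_t[f]=\int_{\Gamma_t}\Big|\frac{df}{d\theta}\Big|^2d\theta .$$

If $f\in C_c^\infty(\mathbb R^2;\mathbb C)$, then $\int du\wedge dv=0$, so Stokes' theorem gives
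$$a_t[f]=2\int_{U_t}du\wedge dv=\int_{U_t}du\wedge dv-\int_{\mathbb R^2\setminus U_t}du\wedge dv .$$
Together with the layer cake and coarea formulas, this yields
$$e_\psi[f]=\int_{I_\psi} a_t[f]\,dt,\qquad a_t[f]\le\tfrac12\|\nabla f\|^2,\qquad\int_{I_\psi} b_t[f]\,dt\le\|\nabla f\|^2. \tag{3.1}$$

**Lemma 3.3.** *If $g_1,\dots,g_N$ are orthonormal with respect to the Hermitian form $a_t$, then*
$$\sum_{n=1}^Nb_t[g_n]\ge\frac{2\pi}{\ell(t)}\,(1+2+\dots+N).$$

*Proof.* On a component of $\Gamma_t$ of $\theta$-length $\ell_i$, expand $f=\sum_{\nu\in\mathbb Z} c_{i\nu}e^{2\pi\mathrm i\nu\theta/\ell_i}$. Then
$$a_t[f]=\sum_{i,\nu}2\pi\nu|c_{i\nu}|^2,\qquad b_t[f]=\sum_{i,\nu}\frac{2\pi\nu}{\ell_i}\,2\pi\nu|c_{i\nu}|^2 .$$
Since $\sum\ell_i=\ell(t)$, fewer than $n$ pairs $(i,\nu)$ satisfy $0<\nu/\ell_i<n/\ell(t)$. Every $n$-dimensional space therefore contains some $f\neq0$ for which these coefficients vanish, and this $f$ satisfies $b_t[f]\ge(2\pi n/\ell(t))\,a_t[f]$.

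On the span of the $g_n$ the form $a_t$ is an inner product. By the min-max principle, the $n$-th smallest eigenvalue of $b_t$ on this span is at least $2\pi n/\ell(t)$. The claim follows by taking the trace. ∎

## 4 Isoperimetric inequalities for the convection eigenvalues

### 4.1 Partial sums and the sharpness of their bound

**Theorem 4.1.** *For every nonempty open set $\Omega\subset\mathbb R^2$, every flow of energy $W^2$ in $\Omega$ and every $k$,*
$$\sum_{j=1}^k\rho_j\le W\sqrt{\frac k\pi}. \tag{4.1}$$
*For the same domain and flow,*
$$\liminf_{k\to\infty}\ \frac1{\sqrt k}\sum_{j=1}^k\rho_j\ge\frac W{\sqrt{2\pi}} . \tag{4.2}$$

*Proof.* For (4.1), Theorem 3.1 allows us to assume that $\Omega=\mathbb R^2$ and $\psi\in C_c^\infty(\mathbb R^2)$. Let $f_1,\dots,f_m\in C_c^\infty$ be orthonormal for the Dirichlet inner product, and let $\lambda>0$.

Fix a regular value $t$. The sums $\sum a_t[f_n]$ and $\sum b_t[f_n]$ do not change under unitary recombination of the $f_n$. To estimate them we may thus assume that $a_t$ is diagonal, with entries $\alpha_1\ge\dots\ge\alpha_m$. By (3.1), $\alpha_1\le\frac12$. Let $\alpha_1,\dots,\alpha_r$ be the positive entries. Lemma 3.3, applied to $g_n=f_n/\sqrt{\alpha_n}$ for each $N\le r$, and summation by parts give
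$$\sum_{n\le r}b_t[f_n]=\sum_{n\le r}\alpha_nb_t[g_n]\ge\sum_{n\le r}\alpha_n\frac{2\pi n}{\ell(t)} .$$
Consequently
$$\sum_{n\le m}\big(a_t[f_n]-\lambda b_t[f_n]\big)\le\frac12\sum_{n\ge1}\Big(1-\frac{2\pi n\lambda}{\ell(t)}\Big)_+\le\frac{\ell(t)}{8\pi\lambda}.$$

Integrating in $t$ and using (3.1), we find $\sum e_\psi[f_n]\le\lambda m+W^2/(8\pi\lambda)$. The best choice of $\lambda$ gives
$$\tau_1+\dots+\tau_m\le W\sqrt{m/(2\pi)} . \tag{4.3}$$
This is (4.1) for $k=2m$. The case $k=2m+1$ follows from $\sqrt m+\sqrt{m+1}\le\sqrt{2(2m+1)}$.

For (4.2), let $\varepsilon>0$. Choose a finite union $\Omega'\subset\Omega$ of disjoint open squares and a field $\mathbf w'$, constant on each square and zero elsewhere, with $\|\mathbf w-\mathbf w'\|_{L^2(\Omega)}<\varepsilon$. By (2.3) and Weyl's law for squares, the values belonging to $\mathbf w'$ on $\Omega'$ satisfy $\rho'_j\sim\|\mathbf w'\|/\sqrt{8\pi j}$. The field $\mathbf w-\mathbf w'$ has a stream function on $\Omega'$, so (4.1) applies to it. The sum of the $k$ largest singular values is a norm. Hence the left side of (4.2) is at least $(W-\varepsilon)/\sqrt{2\pi}-\varepsilon/\sqrt\pi$. ∎

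### 4.2 Power sums: round vortices are extremal

A *round vortex* is a flow in $\mathbb R^2$ of the form $\psi^*(x)=\Psi(-\log|x|)$, where $\Psi'\in L^2(\mathbb R)$ is positive almost everywhere on some interval and vanishes outside it. Its profile is given by $\ell(\Psi(s))=2\pi\Psi'(s)$.

Conversely, let $\ell\ge0$ be integrable, vanish outside an open interval, and have $1/\ell$ locally integrable inside it. Inverting $s=2\pi\int dt/\ell$ produces a round vortex with profile $\ell$. This applies in particular to $\ell_\psi+\varepsilon e^{-|t|}$, for any flow $\psi$ and any $\varepsilon>0$.

**Theorem 4.2.** *Let $\psi$ be a flow in an open set $\Omega\subset\mathbb R^2$, and let $\psi^*$ be a round vortex with $\ell_\psi\le\ell_{\psi^*}$ almost everywhere. Then, for every integer $p\ge3$,*
$$\sum_j\rho_j(\psi,\Omega)^p\le\sum_j\rho_j(\psi^*,\mathbb R^2)^p<\infty .$$

We first compute the right side. For a profile $\ell$ and $\nu>0$, put
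$$\sigma(t,t')=2\pi\Big|\int_t^{t'}\frac{dr}{\ell(r)}\Big|\in[0,\infty],\qquad 
Z_\nu(\ell)=2^{-p}\int_{\mathbb R^p}\exp\Big(-\nu\sum_{i=1}^p\sigma(t_i,t_{i+1})\Big)dt,$$
where $t_{p+1}=t_1$. Clearly $Z_\nu$ is nondecreasing in $\ell$.

For a round vortex the problem splits into angular modes. With $s=-\log|x|$ and $f=g(s)e^{in\arg x}$,
$$\|\nabla f\|^2=2\pi\int(|g'|^2+n^2|g|^2)\,ds,\qquad e_{\psi^*}[f]=2\pi n\int\Psi'|g|^2ds .$$
Only the modes $n\ge1$ give positive eigenvalues. Since $n(-\partial_s^2+n^2)^{-1}$ has the kernel $\frac12e^{-n|s-s'|}$, these are the eigenvalues of the kernel $\frac12\sqrt{\Psi'(s)}\,e^{-n|s-s'|}\sqrt{\Psi'(s')}$. The substitution $t=\Psi(s)$ then gives
$$\sum_m\tau_m(\psi^*,\mathbb R^2)^p=\sum_{n\ge1}2^{-p}\int_{\mathbb R^p}\prod_{i=1}^p\Psi'(s_i)\,e^{-n|s_i-s_{i+1}|}\,ds=\sum_{n\ge1}Z_n(\ell_{\psi^*}). \tag{4.4}$$

If $n$ is replaced by any $\nu>0$, Young's inequality bounds the squared Hilbert–Schmidt norm of this kernel by $\|\Psi'\|^2/(4\nu)$. Hence
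$$Z_\nu(\ell)\le\Big(\frac{\int\ell}{8\pi\nu}\Big)^{p/2} \tag{4.5}$$
for the profile of a round vortex. Comparison with $\ell+\varepsilon e^{-|t|}$ extends (4.5) to every profile.

For a general flow, holomorphic functions take over the role of the positive modes. In the next two lemmas $\psi\in C_c^\infty(\mathbb R^2)$, and we identify $\mathbb R^2$ with $\mathbb C$. Let
$$\mathcal A_t=\{F':\ F\text{ holomorphic in }U_t,\ F'\in L^2(U_t)\}.$$
After extension by zero this is a closed subspace of $L^2(\mathbb C)$, and we write $\Pi_t$ for the orthogonal projection onto it. If $U_t$ is unbounded, such an $F$ is regular at $\infty$, and we regard $U_t$ as a subset of the Riemann sphere containing that point. The spaces $L^2(U_t)$ and $L^2(U_t)\ominus\mathcal A_t$ both decrease with $t$, so $t\mapsto\Pi_t$ is strongly measurable.

**Lemma 4.3.** *For regular $t$ and $f\in C_c^\infty(\mathbb C;\mathbb C)$, we have $a_t[f]\le2\|\Pi_t\,\partial f\|^2$, where $\partial=\partial/\partial z$.*

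*Proof.* Let $h$ be the orthogonal projection of $f$, for the Dirichlet product on $U_t$, onto the closure of the smooth functions that are locally constant near $\Gamma_t$. Then $f-h$ is harmonic and has zero flux through each component of $\Gamma_t$. These components generate the homology of the planar set $U_t$. Therefore $f-h=F+\bar H$ with $F,H$ single-valued and holomorphic.

By Stokes' theorem and density, $\int_{U_t}dh\wedge d\varphi=0$ for every function $\varphi$ of finite Dirichlet integral on $U_t$. Taking $\varphi$ antiholomorphic, holomorphic, and equal to $\bar h$, we obtain in $L^2(U_t)$
$$\partial h\perp\mathcal A_t,\qquad\bar\partial h\perp\overline{\mathcal A_t},\qquad\|\partial h\|=\|\bar\partial h\|,$$
where the bar over $\mathcal A_t$ denotes complex conjugation. Thus $\Pi_t\partial f=F'$, and
$$\tfrac12a_t[f]=\int_{U_t}\big(|\partial f|^2-|\bar\partial f|^2\big)=\|F'\|^2-\|H'\|^2\le\|\Pi_t\partial f\|^2. \qquad∎$$

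The next lemma is the main step. For $N=1$ it is a form of Carleman's area inequality for ring domains. The idea of estimating products of the singular values of a restriction operator, instead of individual ones, goes back to Parfenov [17].

**Lemma 4.4.** *For $t<t'$ in $I_\psi$, the singular values of $\Pi_{t'}\Pi_t$ satisfy*
$$\prod_{n=1}^Ns_n(\Pi_{t'}\Pi_t)\le\prod_{n=1}^Ne^{-n\sigma(t,t')}\qquad(N\ge1).$$

*Proof.* On $\mathcal A_t$ the operator $\Pi_{t'}$ is the restriction to $U_{t'}$, and it is compact by Montel's theorem. Let $F_1',\dots,F_N'$ be orthonormal in $\mathcal A_t$, and let $D(r)$ be their Gram determinant in $L^2(U_r)$. We must show that $D(t')\le e^{-N(N+1)\sigma(t,t')}$. We may assume $D(t')>0$. Then $D$ is positive and nonincreasing on $[t,t']$, and $D(t)=1$.

Let $r\in(t,t')$ be regular and let $F$ be a linear combination of the $F_n$. Stokes' theorem and the coarea formula give
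$$\int_{U_r}|F'|^2=\tfrac12a_r[F],\qquad-\frac d{dr}\int_{U_r}|F'|^2=\int_{\Gamma_r}\frac{|F'|^2}{|\nabla\psi|}\,d\mathcal H^1=b_r[F].$$
So $-(\log D)'(r)$ is twice the trace of $b_r$ with respect to $a_r$. By Lemma 3.3 it is at least $2\pi N(N+1)/\ell(r)$. Since $\log D$ is nonincreasing, $\log D(t')\le\int_t^{t'}(\log D)'\,dr$, and the claim follows. ∎

*Proof of Theorem 4.2.* By (4.4), (4.5) and the monotonicity of $Z_n$, it suffices to prove
$$\sum_m\tau_m(\psi,\Omega)^p\le\sum_{n\ge1}Z_n(\ell_\psi). \tag{4.6}$$

First let $\psi\in C_c^\infty(\mathbb R^2)$ and $\Omega=\mathbb R^2$. Consider the positive operator $M=\frac12\int_{I_\psi}\Pi_t\,dt$ on $L^2(\mathbb C)$. By (3.1) and Lemma 4.3, $e_\psi[f]\le4\langle M\partial f,\partial f\rangle$, while $\|\nabla f\|^2=4\|\partial f\|^2$. The max-min principle gives $\sum\tau_m^p\le\operatorname{tr}M^p$.

We use two standard facts about compact operators [19, Chapter 1]. The product of the $N$ largest singular values is submultiplicative (Horn's inequality). Also, for nonincreasing nonnegative sequences, domination of all partial products implies domination of the sums. For distinct $t_1,\dots,t_p$, write
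$$X=\Pi_{t_1}\cdots\Pi_{t_p}=(\Pi_{t_1}\Pi_{t_2})(\Pi_{t_2}\Pi_{t_3})\cdots(\Pi_{t_{p-1}}\Pi_{t_p}),\qquad L=\sum_{i=1}^p\sigma(t_i,t_{i+1}).$$
The two facts and Lemma 4.4 give the trace norm bound
$$\|X\|_1\le\sum_{n\ge1}\exp\Big(-n\sum_{i<p}\sigma(t_i,t_{i+1})\Big)\le\sum_{n\ge1}e^{-nL/2},$$
where the last step uses the triangle inequality for $\sigma$. By (4.5) this bound is integrable over $I_\psi^p$, because $p>2$. Fubini's theorem therefore gives $\operatorname{tr}M^p=2^{-p}\int\operatorname{tr}X\,dt$.

Now we close the cycle. Since $\operatorname{tr}X=\operatorname{tr}\big(X\cdot\Pi_{t_p}\Pi_{t_1}\big)$, the same argument with $p$ factors gives $|\operatorname{tr}X|\le\sum_ne^{-nL}$. Integration proves (4.6) in this case.

Next let $\psi$ be any flow with $|\psi|\le b$, and take $\psi_k$ from Theorem 3.1 with $\tilde\Omega=\mathbb R^2$. The formula
$$\int_t^{t'}\frac{dr}\ell=\sup_{\chi\in C_c(t,t')}\int(2\chi-\chi^2\ell)\,dr$$
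shows that $\sigma(t,t')$ is lower semicontinuous under weak convergence of profiles. The reverse Fatou lemma on $[-b,b]^p$ gives $\limsup_kZ_n(\ell_{\psi_k})\le Z_n(\ell_\psi)$ for each $n$. By (4.5), the sums over $n$ have uniformly small tails. So (4.6) passes to the limit, and Remark 3.2 covers unbounded flows. ∎

**Corollary 4.5.** *Let $p\ge3$ be an integer. Among all open sets $\Omega\subset\mathbb R^2$ and all flows of energy $W^2>0$ in them, $\sum\rho_j^p$ has a maximum, and it is attained by a round vortex in $\mathbb R^2$. On every fixed nonempty open set, the supremum over flows of energy $W^2$ has this same value.*

*Proof.* By homogeneity let $W=1$. Let $C_p$ be the supremum over round vortices, which is finite by (4.5). Theorem 4.2, applied with the profile $\ell_\psi+\varepsilon e^{-|t|}$, bounds the sum for any flow by $(1+2\varepsilon)^{p/2}C_p$, and hence by $C_p$.

Take a maximizing sequence of round vortices $\Psi_k$. By the Brascamp–Lieb–Luttinger inequality [3], the integrals in (4.4) do not decrease when $\Psi_k'$ is replaced by its symmetric decreasing rearrangement. We may thus assume that $\Psi_k'$ is symmetric decreasing, so that $\Psi_k'(s)\le(4\pi|s|)^{-1/2}$. By Helly's theorem a subsequence converges almost everywhere.

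Each integral in (4.4) is finite when $\Psi'$ is replaced by $|s|^{-1/2}$. Indeed, splitting into unit intervals bounds it by a multiple of $\sum_{j\in\mathbb Z}(1+|j|)^{-p/2}$. Dominated convergence and (4.5) now show that the limit attains $C_p$. Its energy is at most $1$, and by homogeneity it equals $1$. The last assertion follows from Theorem 3.1 and Remark 3.2. ∎

### 4.3 Individual eigenvalues: a sharp Wente inequality for the second pair

Consider the round vortex
$$\psi^{(m)}(x)=\frac{1-|x|^{2m}}{1+|x|^{2m}},\qquad\Psi'(s)=m\operatorname{sech}^2(ms),\qquad W^2=\frac{8\pi m}3 .$$
The function $g=\operatorname{sech}^{n/m}(ms)$ satisfies $-g''+n^2g=n(n+m)\operatorname{sech}^2(ms)\,g$. So mode $n$ has the eigenvalue $m/(m+n)$. Taking $n=1,\dots,m$, we obtain
$$\tau_m(\psi^{(m)},\mathbb R^2)^2\ge\frac14=\frac{3W^2}{32\pi m}. \tag{4.7}$$
We now show that this is optimal for $m=2$. The known case $m=1$ comes out of the same proof.

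**Theorem 4.6.** *For every open set $\Omega\subset\mathbb R^2$ and every flow of energy $W^2$ in $\Omega$,*
$$\tau_1^2\le\frac{3W^2}{32\pi},\qquad\tau_2^2\le\frac{3W^2}{64\pi}.$$
*In $\mathbb R^2$, equality holds for $\psi^{(1)}$ and $\psi^{(2)}$, respectively. Neither constant can be lowered on any nonempty open set.*

The proof regards an eigenfunction and the stream function as the coordinates of a surface in $\mathbb R^3$. Let $D$ be the unit disk, and let $\omega_0(z)=(2z,\,1-|z|^2)/(1+|z|^2)\in\mathbb C\times\mathbb R$. We use two results of Brezis and Coron [4], written with the opposite sign convention.

**(BC1)** Every nonconstant solution of $-\Delta\omega=2\,\omega_x\times\omega_y$ in $\mathbb R^2$ with finite Dirichlet integral has the form $\omega_0\circ R+\text{const}$ for a rational function $R$. It satisfies $\|\nabla\omega\|^2=8\pi\deg R$.

**(BC2)** Let $Y_n$ be bounded in $H_0^1(D;\mathbb R^3)$, with $\Delta Y_n+2\,(Y_n)_x\times(Y_n)_y\to0$ in $H^{-1}$. Along a subsequence, $Y_n$ is a sum of translates and dilates of finitely many solutions $\omega^i$ as in (BC1), up to an error whose Dirichlet integral over $D$ tends to zero. Moreover, $\|\nabla Y_n\|^2\to\sum_i\|\nabla\omega^i\|^2$.

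*Proof of Theorem 4.6.* Once the two bounds are proved, the equality and sharpness statements follow from (4.7) and Theorem 3.1.

*Step 1: the critical levels.* Let $\Sigma$ be the unit sphere of $H_0^1(D;\mathbb R^3)$ in the Dirichlet norm, and let
$$Q(X)=\int_DX_3\,dX_1\wedge dX_2 .$$
By Theorem 4.1, $Q$ extends to a continuous cubic form. It is invariant under $SO(3)$, and its derivative is $X_x\times X_y$.

Suppose that $X_n\in\Sigma$, $Q(X_n)\to q>0$, and the gradient of $Q|_\Sigma$ at $X_n$ tends to zero. The Lagrange multipliers tend to $3q$, so $Y_n=X_n/(6q)$ satisfies the hypothesis of (BC2). Hence $(6q)^{-2}=8\pi k$ for some integer $k\ge1$. In other words, $q$ is one of the numbers
$$q_k=\frac1{6\sqrt{8\pi k}} .$$
The gradient of $Q|_\Sigma$ is Lipschitz, so it tends to zero along every maximizing sequence. In particular $\sup_\Sigma Q\le q_1$.

*Step 2: from eigenvalues to surfaces.* By Theorem 3.1 it suffices to treat $\Omega=D$ and $\psi\in C_c^\infty(D)$ with $W=1$. Let $V\subset C_c^\infty(D;\mathbb C)$ be a subspace on whose unit sphere $S(V)$ we have $e_\psi\ge\tau>0$. For $f\in S(V)$, put
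$$X_f=\Big(\sqrt{\tfrac23}\,f,\ \sqrt{\tfrac13}\,\psi\Big)\in\Sigma .$$
Then
$$Q(X_f)=\frac{e_\psi[f]}{3\sqrt3}\ge\frac\tau{3\sqrt3},\qquad\text{and}\qquad(3\sqrt3\,q_k)^2=\frac3{32\pi k}.$$
With $\dim V=1$, Step 1 gives the first bound. If the second bound fails, we can choose $\dim V=2$ so that $Q(X_f)\ge c>q_2$ on $S(V)$. We derive a contradiction from this.

*Step 3: deformation towards round spheres.* The ascending gradient flow of $Q$ on $\Sigma$ exists for all times and commutes with $SO(3)$. Let $\delta>0$. By Step 1, the gradient is bounded away from zero on $\{c\le Q\le q_1-\delta\}$. After a finite time, the flow therefore turns $f\mapsto X_f$ into a continuous map $f\mapsto\hat X_f$ such that
$$Q(\hat X_f)\ge q_1-\delta,\qquad\hat X_{e^{i\alpha}f}=O_\alpha\hat X_f,$$
where $O_\alpha$ is the rotation by the angle $\alpha$ about the third axis.

Let $\mathcal M$ be the set of solutions of degree one in (BC1), modulo constants, with the Dirichlet norm of $\mathbb R^2$. By (BC2) with $k=1$, the distance from $\hat X_f/(6q_1)$ to $\mathcal M$ tends to zero as $\delta\to0$, uniformly in $f$. Here the energy identity in (BC2) shows that the part of the bubble outside $D$ is negligible.

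*Step 4: the obstruction.* Every element of $\mathcal M$ can be written uniquely as $O\,\omega_0((z-a)/\lambda)$ with $O\in SO(3)$, $a\in\mathbb C$ and $\lambda>0$. This parametrization is a smooth immersion, and its values tend weakly to zero when $(a,\lambda)$ leaves every compact set. So $\mathcal M$ is a closed embedded submanifold.

The Möbius group acts on the ambient space by isometries, and it is transitive on $\mathcal M$. Hence $\mathcal M$ has a tubular neighbourhood of uniform width, in which the nearest point of $\mathcal M$ is unique and varies continuously. The nearest point projection commutes with $SO(3)$.

For small $\delta$, project $\hat X_f/(6q_1)$ to $\mathcal M$ and keep the factor $O$. This defines a continuous map
$$O:S(V)\to SO(3),\qquad O(e^{i\alpha}f)=O_\alpha\,O(f).$$
The loop $\alpha\mapsto e^{i\alpha}f$, $0\le\alpha\le2\pi$, is contractible in $S(V)\cong S^3$. Its image is one full turn about an axis, which is not contractible in $SO(3)$. This is the required contradiction. ∎

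### 4.4 Failure of the bounds without a stream function

**Example 4.7 (A source in a small hole).** On the annulus $\Omega=\{e^{-L}<|x|<1\}$, take the divergence-free wind $\mathbf w=x/|x|^2$. It has nonzero flux through the hole, so (ii) fails. Its energy is $W^2=2\pi L$. With $s=\log|x|$, the function $f=e^{-i\pi s/L}\sin(\pi s/L)\in H_0^1(\Omega)$ satisfies
$$-\int\mathbf w\cdot\operatorname{Im}(\bar f\nabla f)=\pi^2,\qquad\|\nabla f\|^2=2\pi^3/L .$$
Hence $\rho_1^2/W^2\ge L/(8\pi^3)$, which is unbounded as the hole shrinks. For such winds there is no bound in terms of the energy alone.

## 5 Consequences for GMRES on the continuous and discrete levels

### 5.1 Convergence estimates independent of the domain and the mesh

By (2.2), every upper bound of Section 4 applies to $\mu K_h$. Let $P=W/\mu$, which in the plane is a dimensionless Péclet number.

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^2$ be any bounded open set, let (i) and (ii) hold with $W>0$, and let $V_h$ be any closed subspace of $H_0^1(\Omega)$. Then, for every $k\ge1$,*
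$$\frac{\|r_k\|_S}{\|r_0\|_S}\le\Big(1+\frac{\pi k}{P^2}\Big)^{-k/2}. \tag{5.1}$$
*If $k$ is divisible by $6$, then also*
$$\frac{\|r_k\|_S}{\|r_0\|_S}\le2\exp\Big(-\frac{2k}3\operatorname{arsinh}\frac{\sqrt{\pi k/3}}P\Big). \tag{5.2}$$

*Proof.* By (2.2) and (4.1), the mean of $\rho_1^h,\dots,\rho_k^h$ is at most $P/\sqrt{\pi k}$. The function $\log(x/\sqrt{1+x^2})$ is increasing and concave. So (5.1) follows from Lemma 2.1 and Jensen's inequality. For $k=6q$, (4.3) allows the choice $a=P/\sqrt{2\pi q}$ in Lemma 2.1, which gives (5.2). ∎

These estimates hold with the same constants on all the fractal and perforated domains of [7], even if the wind changes with the domain, provided that (i) and (ii) hold with the same $P$. For a particular problem, such as a constant wind in a thin channel, the bound of [7] can still be smaller.

### 5.2 Sharpness of the convergence estimates

**Proposition 5.2.** *Let $\Omega\subset\mathbb R^2$ be any nonempty bounded open set, $G=I$ and $V_h=H_0^1(\Omega)$. For all $k\ge1$ and $P>0$, there are a flow $\psi\in C_c^\infty(\Omega)$ with $W=P$ and an initial residual such that*
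$$\frac{\|r_k\|_S}{\|r_0\|_S}\ge\frac12\exp\Big(-k\operatorname{arsinh}\frac{\sqrt{16\pi k/3}}P\Big).$$

*Proof.* Put $a=P\sqrt{3/(16\pi k)}$ and $x_j=a\cos\frac{(2j-1)\pi}{4k}$ for $1\le j\le k$. Then $\sum x_j^2=3P^2/(32\pi)$. Choose disjoint disks $D_j\subset\Omega$, and let $\delta>0$. By the sharpness part of Theorem 4.6, there are $\psi_j\in C_c^\infty(D_j)$ of energy $32\pi x_j^2/3$ and $f_j\in C_c^\infty(D_j;\mathbb C)$ with $\|\nabla f_j\|=1$ and $e_{\psi_j}[f_j]\ge(1-\delta)x_j$. The flow $\psi=\sum\psi_j$ has $W=P$.

Let $E_j$ be the self-adjoint operator of the form $e_{\psi_j}$ on $H_0^1(\Omega;\mathbb C)$. Theorem 4.6 gives $\|E_j\|\le x_j$, so the Dirichlet norm of $E_jf_j-x_jf_j$ is at most $\sqrt{2\delta}\,x_j$. Also $E_if_j=0$ for $i\ne j$. As $\delta\to0$, the operator $I+K_h$ therefore has $2k$ eigenvalues tending to the points $1\pm ix_j$.

On the corresponding real invariant subspace, $I+K_h$ is a normal matrix. For such a matrix the worst relative GMRES residual equals $\min_p\max|p|$ over its eigenvalues [12]. The points $\pm x_j$ are the $2k$ Chebyshev nodes of $[-a,a]$. By [6], the maximum modulus on $[-a,a]$ of a polynomial of degree at most $k$ is at most $\sqrt2$ times its maximum modulus on these nodes. Bernstein's growth inequality, applied to $x\mapsto p(1+ix)$ at $x=i$, now gives
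$$1=|p(0)|\le\sqrt2\;e^{k\operatorname{arsinh}(1/a)}\max_{j,\pm}|p(1\pm ix_j)| .$$
The claim follows for small $\delta$. ∎

Thus, on every bounded planar domain, the worst average convergence factor over flows of a given energy has the order $P/\sqrt k$ as $k\to\infty$. For a fixed tolerance below $\frac12$, the worst number of iterations has the order $P^{2/3}$ as $P\to\infty$. The implied constants do not depend on the domain.

### 5.3 Conclusions and future directions

For planar winds with a stream function, the shape of the domain has no influence on the largest possible convection eigenvalues once the kinetic energy is fixed. In each extremal problem solved here, a round vortex is a maximizer.

For the individual eigenvalues with $m\ge3$, (4.3), (4.7) and Theorem 3.1 give, on every domain,
$$\frac3{32\pi m}\le\sup_\psi\frac{\tau_m^2}{W^2}\le\frac1{2\pi m}.$$
We conjecture that the left inequality is an equality for all $m$, in analogy with the theorem of [13] for the Laplacian on the sphere. The proof of Theorem 4.6 does not extend directly, because the deformation would have to pass critical levels that contain several bubbles. We also leave open the best constant in (4.1), and whether Theorem 4.2 holds for non-integer $p>2$.
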